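\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uZ}{\underline{Z}}

\begin{document}

\title{A Sharp Entropy--Lyapunov Threshold for Identifying Nonlinear 1-Step Causal Influences under Latent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salehkaleybar, Etesami and Kiyavash identified the 1-step causal graph among the observed states of a nonlinear system whose latent states have no noise and a fixed initial value. We remove both restrictions. Let the latent states be driven by discrete noise of entropy rate $h$, and let $\lambda$ be their top Lyapunov exponent along the observed path. For stationary systems with $h+\lambda\le0$, the law of the observed process determines the graph and the distribution of every direct effect. The threshold is exact: for every pair $(h,\lambda)$ with $h+\lambda>0$, a single observed law is compatible with all directed graphs. The mechanisms are arbitrary Lipschitz maps and the latent dimension is unknown. The noise of the observed states may have a known law, or be Gaussian, Laplace or logistic of unknown scale. If $2h+\lambda\le0$, its law need not be known at all.
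\end{abstract}

\section{Introduction}
A causal network inferred from time series can be distorted by the parts of the system that were not recorded, such as unmeasured neurons or the hidden state of an economy. Granger's criterion \cite{Granger} and its information-theoretic versions declare an influence when the past of one process helps to predict another. A hidden process can create such predictability without any direct influence.

Salehkaleybar et al.\ \cite{SEK} found a nonlinear setting in which prediction still gives the right answer. Their main theorem assumes that the latent states evolve without noise from a fixed initial value. It states that $X_j(t-1)$ is absent from the equation of $X_i(t)$ exactly when
\begin{equation}\label{eq:old}
I\big(X_i(t);X_j(t-1)\mid \text{the rest of the observed past}\big)=0 .
\end{equation}
One hidden coin toss per step defeats this criterion. Let $\eta(t)$ be independent fair signs, let $\omega_1,\omega_2$ be independent Gaussian white noises, and put
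\begin{equation}\label{eq:coin}
X_1(t)=\eta(t-1)+\omega_1(t),\qquad X_2(t)=aX_1(t-1)+\eta(t-2)+\omega_2(t).
\end{equation}
For $a=0$, the variables $X_1(t-1)$ and $X_2(t)$ are noisy copies of the same sign, so (\ref{eq:old}) reports an edge that does not exist. The fixed initial value matters too. Criterion (\ref{eq:old}) concerns the law of the process given its latent initial state, and a single trajectory need not reveal that law.

Latent noise has been treated mostly in linear models. Geiger et al.\ \cite{Geiger} identify the observed block of a vector autoregression under non-Gaussianity and genericity conditions. Salehkaleybar et al.\ \cite{SEKZ} recover its support when the latent sub-network is acyclic and the latent noise is weak enough. For nonlinear time series, constraint-based methods such as \cite{GR} assume faithfulness and return a partial ancestral graph, which may leave direct influence and confounding undistinguished.

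The closest nonlinear identification results concern Markov switching models \cite{BWL,BMMWL,HBM}. There the latent state has finitely many values and the transitions belong to Gaussian or exponential families. In static problems, confounding has also been handled through additive noise structure \cite{Janzing} and through tail conditions \cite{WM,BT}. These results do not cover a continuous latent state that has memory, receives feedback and enters the observed equations in an arbitrary way.

In this paper we treat such latent states. Two numbers decide whether the graph is identifiable: the entropy rate $h$ of the latent noise, and the exponential rate $\lambda$ at which nearby latent states separate along the observed path.
\begin{itemize}
\item If $h+\lambda\le0$, then $X_j\to X_i$ is an edge exactly when a denoised version of the information in (\ref{eq:old}) is infinite (Theorem~\ref{th:crit}). With a fixed latent initial state, as in \cite{SEK}, this holds for every discrete latent noise and every $\lambda$.
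\item In the same range, the observed law determines the graph and the distribution of the partial derivatives of each observed mechanism (Theorem~\ref{th:id}). This uses some information on the law of the observed noise. None is needed if $2h+\lambda\le0$, or if the latent initial state is fixed.
\item For every pair $(h,\lambda)$ with $h+\lambda>0$, systems with all $2^{n^2}$ graphs on the $n$ observed nodes generate the same observed law (Theorem~\ref{th:conv}). This includes systems with no latent noise.
\end{itemize}
All of these statements concern distributions. We give no finite-sample rates.

The proofs use several known ideas. Bounding dimension by entropy over contraction is classical in smooth ergodic theory \cite{LY}, and our tracking scheme resembles the zooming quantizers of \cite{BL}. Lemma~\ref{lem:tan} is a conditional form of Alberti's uniqueness of the tangent field of a singular planar measure \cite{Alberti}, and we prove it by the covering argument of Alberti, Cs\"ornyei and Preiss \cite{ACP}. The converse is built on the posterior matching scheme of Shayevitz and Feder \cite{SF}.

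Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} proves the three theorems and specializes them to linear systems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} states what remains open.

\section{Problem Definition}\label{sec:def}
We fix the notation, then define the systems, their two rates and their causal graph.

\subsection{Notations}
For a vector process $\vec V$, we write $\underline V^t$ for its whole history up to and including time $t$. The law of $V$ is $P_V$, Lebesgue measure is $\Leb$, and $\Lip(f)$ is the Lipschitz constant of $f$. Logarithms are natural. Random elements take values in standard Borel spaces. The conditional mutual information $I(Y;S\mid R)\in[0,\infty]$ is the relative entropy of $P_{R,S,Y}$ with respect to $P_RP_{S|R}P_{Y|R}$. A prime never denotes a derivative.

\subsection{System model}
The observed state $\vec X(t)$ lies in $\R^n$, and the latent state $\vec Z(t)$ lies in a closed set $\mathcal Z\subseteq\R^m$. They obey
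\begin{equation}\label{eq:model}
\begin{cases}
X_i(t)=F_i(\vec X(t-1),\vec Z(t-1))+\omega_i(t), & 1\le i\le n,\\
\vec Z(t)=G(\vec X(t-1),\vec Z(t-1),\eta(t)).
\end{cases}
\end{equation}
The latent noise $\eta(t)$ takes values in a countable set $\mathcal E$. In \cite{SEK}, $\mathcal E$ is a single point. None of $m,\mathcal Z,F_i,G$ or the law of $\eta$ is known. We call
\[
M_i(t):=F_i(\vec X(t-1),\vec Z(t-1))
\]
the \emph{drift} of $X_i$. The following assumptions are always in force.
\begin{itemize}
\item[(A1)] Each $F_i$ is locally Lipschitz on $\R^n\times\mathcal Z$, and $G$ is Borel.
\item[(A2)] For each $t$, the variables $\omega_1(t),\dots,\omega_n(t)$ and $(\uX^{t-1},\uZ^t)$ are mutually independent. The noise $\omega_i(t)$ has an everywhere positive density $\phi_i$, whose Fourier transform does not vanish identically on any interval.
\end{itemize}
The Fourier condition holds, for instance, if $|\omega_i(t)|$ has an exponential moment. By continuity of Fourier transforms, it makes convolution with $\phi_i$ injective on finite signed measures.

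We consider two kinds of systems. In a \emph{started} system, time begins at $0$ and $\vec Z(0)$ is fixed or takes countably many values. Statements about such systems refer to times $t\ge2$. In a \emph{stationary} system, time runs over $\mathbb Z$, the process $(\vec X,\vec Z,\eta)$ is stationary, and, with $G_t:=G(\vec X(t-1),\cdot,\eta(t))$, we also assume:
\begin{itemize}
\item[(A3)] The process $\eta$ is ergodic, $H(\eta(0))<\infty$, and $\E\log^+\Lip(G_1)<\infty$.
\end{itemize}

A stationary system has two rates. The first is the entropy rate
\[
h:=\lim_{t\to\infty}t^{-1}H(\eta(1),\dots,\eta(t)).
\]
For the second, put $\Psi_{s,t}:=G_t\circ\dots\circ G_{s+1}$ and, with $\sup\emptyset=0$,
\[
L_{s,t}(r):=\sup_{\substack{z\in\mathcal Z\\ 0<|z-\vec Z(s)|<r}}\frac{|\Psi_{s,t}(z)-\vec Z(t)|}{|z-\vec Z(s)|},\qquad L_{s,t}:=\lim_{r\downarrow0}L_{s,t}(r).
\]
We have $L_{0,s+t}\le L_{0,s}L_{s,s+t}$. By Kingman's subadditive ergodic theorem \cite{Kingman}, $t^{-1}\log L_{0,t}$ converges almost surely in $[-\infty,\infty)$. The \emph{latent Lyapunov exponent} $\lambda$ is the essential supremum of the limit. For smooth $G$ and $\mathcal Z=\R^m$, it is the top Lyapunov exponent of the Jacobians $\partial G/\partial z$ along the trajectory.

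\subsection{Causal Structural Graph}
We use the functional notion of influence of \cite{SEK}.

\begin{definition}
Let $\alpha_{i,j}(t)$ be the supremum of $|F_i(x,z)-F_i(x',z)|$ over all $z$ in the support of $\vec Z(t-1)$ and all $x,x'\in\R^n$ that differ only in coordinate $j$. The \emph{causal graph} at time $t$ has the edge $X_j\to X_i$ if $\alpha_{i,j}(t)>0$. The \emph{direct effect} of $X_j$ on $X_i$ is the random variable
\[
D_{i,j}(t):=\frac{\partial F_i}{\partial x_j}(\vec X(t-1),\vec Z(t-1)).
\]
\end{definition}

Self-loops are allowed. The graph of a stationary system does not depend on $t$. Once $t$ is fixed, we write $R_j:=\uX^{t-1}\setminus\{X_j(t-1)\}$.

\begin{lemma}\label{lem:basic}
The variable $X_j(t-1)$ has a conditional density given $(R_j,\vec Z(t-1))$. The derivative $D_{i,j}(t)$ exists almost surely, and $\alpha_{i,j}(t)=0$ if and only if $D_{i,j}(t)=0$ almost surely.
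\end{lemma}
\begin{proof}
Given $(\uX^{t-2},\uZ^{t-1})$, the vector $\vec X(t-1)$ has the positive density $\prod_l\phi_l(x_l-M_l(t-1))$. This proves the first claim. It also shows that the law of $(\vec X(t-1),\vec Z(t-1))$ has the same null sets as $\Leb\otimes P_{\vec Z(t-1)}$. A locally Lipschitz function of $x_j$ is differentiable almost everywhere, so $D_{i,j}(t)$ exists. If it vanishes almost surely, then by Fubini's theorem $F_i$ is constant in $x_j$ for almost every value of its other arguments. Continuity gives $\alpha_{i,j}(t)=0$. The converse is immediate.
\end{proof}

\section{Main Result}\label{sec:main}
We change (\ref{eq:old}) in two ways. We replace $X_i(t)$ by its drift, and we ask whether the information is finite. Confounding contributes a finite amount, because it passes through the noisy channel from $M_j(t-1)$ to $X_j(t-1)$. Below the threshold, a direct influence contributes an infinite amount.

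\begin{theorem}\label{th:crit}
Consider a started system, or a stationary system with $h+\lambda\le0$. Let
\[
\mathcal I_{i,j}(t):=I\big(M_i(t);X_j(t-1)\mid R_j\big).
\]
If $\alpha_{i,j}(t)>0$, then $\mathcal I_{i,j}(t)=\infty$. If $\alpha_{i,j}(t)=0$, then
\begin{equation}\label{eq:cap}
\mathcal I_{i,j}(t)\le I\big(M_j(t-1);X_j(t-1)\mid R_j\big)\le I\big(M_j(t-1);X_j(t-1)\big).
\end{equation}
In particular, if $X_j(t-1)$ has finite variance and $\phi_j$ is bounded, then
\[
\alpha_{i,j}(t)=0\iff\mathcal I_{i,j}(t)<\infty .
\]
\end{theorem}

The drift is not observed, but its conditional law given $\uX^{t-1}$ is obtained from that of $X_i(t)$ by deconvolving $\phi_i$. So $\mathcal I_{i,j}(t)$ is a functional of the observed law when $\phi_i$ is known. Section~\ref{sec:id} deals with unknown $\phi_i$.

The proof rests on the fact that the observed past confines the drift to a small set.

\begin{definition}
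A real random variable $Y$ is \emph{singular given $V$} if $(V,Y)$ lies almost surely in a Borel set $N$ all of whose sections $\{y:(v,y)\in N\}$ are Lebesgue null. Equivalently, $P_{V,Y}\perp P_V\otimes\Leb$.

For $d>0$, we call $Y$ \emph{$d$-thin given $V$} if, for every $\epsilon>0$ and all sufficiently small $\delta>0$, there are at most $\epsilon\delta^{-d}$ Borel functions $y_l$ such that $\Prob(\min_l|Y-y_l(V)|>\delta)\le\epsilon$.
\end{definition}

A $1$-thin variable is singular. Indeed, the set $\{(v,y):\min_l|y-y_l(v)|\le\delta\}$ has measure at least $1-\epsilon$ under $P_{V,Y}$ and at most $2\epsilon$ under $P_V\otimes\Leb$.

\begin{lemma}\label{lem:thin}
Let $d>0$. In a started system, and in a stationary system with $h+d\lambda\le0$, the drift $M_i(t)$ is $d$-thin given $\uX^{t-1}$.
\end{lemma}
\begin{proof}
In a started system, $M_i(t)$ equals one of countably many Borel functions of $\uX^{t-1}$, indexed by the values of $(\vec Z(0),\eta(1),\dots,\eta(t-1))$. Finitely many of them suffice with probability $1-\epsilon$.

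Now let the system be stationary and fix $\epsilon>0$. We describe the latent path with about $ht$ nats, and then use the observations to discard all but an exponentially small fraction of the descriptions. This last saving is what covers the case $h+d\lambda=0$.

\emph{Step 1: a score.} The function $g(y):=\E\tanh(y+\omega_i(0))$ is a continuous increasing bijection from $\R$ onto $(-1,1)$. For $z\in\mathcal Z$, put
\begin{gather*}
b_s:=\E[\tanh X_i(s)\mid\uX^{s-1}],\qquad a_s(z):=g\big(F_i(\vec X(s-1),z)\big)-b_s,\\
\ell_s(z):=a_s(z)\big(\tanh X_i(s)-b_s\big)-\tfrac12a_s(z)^2 .
\end{gather*}
Hoeffding's lemma says that $\E e^{a(\xi-\E\xi)}\le e^{a^2/2}$ when $|\xi|\le1$. Hence
\begin{equation}\label{eq:hoef}
\E\big[e^{\ell_s(\zeta)}\mid\uX^{s-1}\big]\le1\qquad\text{whenever $\zeta$ is a function of $\uX^{s-1}$.}
\end{equation}
Write $a_s:=a_s(\vec Z(s-1))=g(M_i(s))-b_s$. Along the true latent path,
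\[
\ell_s(\vec Z(s-1))=\tfrac12a_s^2+a_s\big(\tanh X_i(s)-g(M_i(s))\big).
\]
By (A2), the last term is a bounded martingale difference for the filtration generated by $(\uX^s,\uZ^s)$. Birkhoff's theorem therefore gives
\begin{equation}\label{eq:kappa}
\frac1t\sum_{s=1}^t\ell_s(\vec Z(s-1))\longrightarrow\kappa:=\tfrac12\E[a_1^2\mid\mathcal J]\quad\text{in probability},
\end{equation}
where $\mathcal J$ is the invariant $\sigma$-field. On the invariant event $\{\kappa=0\}$, every $a_s$ vanishes almost surely, so
\begin{equation}\label{eq:known}
M_i(s)=g^{-1}(b_s)\quad\text{almost surely on }\{\kappa=0\}.
\end{equation}
Choose $\kappa_0>0$ with $\Prob(0<\kappa\le3\kappa_0)\le\epsilon$.

\emph{Step 2: candidate latent paths.} Let $\nu(v)$ be the probability on $\mathbb Z^m$ proportional to $(1+|v|)^{-m-1}$. There is a constant $C_m$ such that, for all $u\ge0$,
\begin{equation}\label{eq:nu}
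|v|\le2\sqrt m\,u+\sqrt m\ \Longrightarrow\ -\log\nu(v)\le C_m+(m+1)\log^+u .
\end{equation}
Set $\tau:=\epsilon\kappa_0/(4(m+1))$ and $\gamma:=h/d+\tau$. Then $\gamma>0$ and $\gamma+\lambda\le\tau$.

The variables $k^{-1}\log^+(e^{\gamma k}L_{0,k})$ are bounded by $\gamma+k^{-1}\sum_{s=1}^k\log^+\Lip(G_s)$, so they are uniformly integrable. Their almost sure limit is at most $\tau$. Choosing first $k$ large and then, by dominated convergence, $r\in(0,1]$ small, we obtain
\begin{equation}\label{eq:cost}
C_m+(m+1)\,\E\log^+\big(e^{\gamma k}L_{0,k}(r)\big)\le\epsilon\kappa_0k/2 .
\end{equation}
Put $r_l:=re^{-\gamma kl}$. Let $\Pi:\R^m\to\mathcal Z$ be a Borel nearest-point map. It satisfies $|\Pi y-z|\le2|y-z|$ for $z\in\mathcal Z$.

For $t=kB$, a \emph{word} is an element $w=(v_0,\dots,v_B;e_1,\dots,e_t)$ of $(\mathbb Z^m)^{B+1}\times\mathcal E^t$. Give it the weight
\[
q(w):=\Prob\big(\eta(1)=e_1,\dots,\eta(t)=e_t\big)\prod_{l=0}^B\nu(v_l).
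\]
These weights sum to one. A word defines a path $z^w$ as follows. Put $y_0:=0$ and $y_s:=G(\vec X(s-1),z^w(s-1),e_s)$ for $s\ge1$, and let
\[
z^w(s):=\begin{cases}\Pi\big(y_s+r_lv_l/(2\sqrt m)\big),&s=kl,\\ y_s,&k\nmid s.\end{cases}
\]
For a fixed word, $z^w(s)$ is a function of $\uX^{s-1}$.

Define a random word $w^*$, with path $z^*$, recursively. Take $e_s=\eta(s)$, and let $v_l$ be the coordinatewise rounding of $2\sqrt m\,(\vec Z(kl)-y_{kl})/r_l$. The rounding leaves an error of at most $r_l/4$ before $\Pi$ is applied, so
\begin{equation}\label{eq:track}
|z^*(kl)-\vec Z(kl)|<r_l\qquad(l\ge0).
\end{equation}
For $l\ge1$, it follows that $|y_{kl}-\vec Z(kl)|\le r_{l-1}L_{k(l-1),kl}(r)$. Thus (\ref{eq:nu}) applies to $v_l$ with $u=e^{\gamma k}L_{k(l-1),kl}(r)$. By (\ref{eq:cost}), stationarity and Markov's inequality,
\[
\Prob\Big(-\sum_{l=1}^B\log\nu(v_l)>\kappa_0t/2\Big)\le\epsilon .
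\]
The vector $v_0$ does not depend on $t$. By the Shannon--McMillan--Breiman theorem for countable alphabets \cite{Chung}, which applies under (A3), the first factor of $q(w^*)$ is $e^{-ht+o(t)}$ almost surely. Therefore, as $t\to\infty$,
\begin{equation}\label{eq:prior}
\Prob\big(q(w^*)<e^{-(h+\kappa_0)t}\big)\le\epsilon+o(1).
\end{equation}

For $kl\le s<k(l+1)$ we have $|z^*(s)-\vec Z(s)|\le r_l\Lip(\Psi_{kl,s})$. By stationarity, this tends to $0$ in probability as $s\to\infty$. The law of $(\vec X(s),\vec Z(s))$ is fixed and $g\circ F_i$ is bounded and continuous, so $a_{s+1}(z^*(s))-a_{s+1}\to0$ in $L^1$. With (\ref{eq:kappa}), this gives
\begin{equation}\label{eq:gain}
\frac1t\sum_{s=1}^t\ell_s(z^*(s-1))\longrightarrow\kappa\quad\text{in probability}.
\end{equation}

\emph{Step 3: counting.} For each fixed word, the quantity
\[
\mathcal S(w):=q(w)\exp\sum_{s=1}^t\ell_s(z^w(s-1))
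\]
is a function of $\uX^t$, and (\ref{eq:hoef}) gives $\E\sum_w\mathcal S(w)\le1$. Call $w$ \emph{retained} if $\mathcal S(w)\ge e^{-(h-2\kappa_0)t}$. The expected number of retained words is at most $e^{(h-2\kappa_0)t}$. So with probability $1-o(1)$ there are at most $e^{(h-\kappa_0)t}$ of them. By (\ref{eq:prior}) and (\ref{eq:gain}),
\[
\Prob(\kappa>3\kappa_0\text{ and $w^*$ is not retained})\le\epsilon+o(1).
\]

Form a list of guesses for $M_i(t+1)$. It consists of $g^{-1}(b_{t+1})$ and of the values $F_i(\vec X(t),z^w(t))$ for the first $\lfloor e^{(h-\kappa_0)t}\rfloor$ retained words in a fixed enumeration, padded with zeros if there are fewer. All guesses are Borel functions of $\uX^t$.

By (A1), stationarity and (\ref{eq:track}), there is a constant $K\ge1$, independent of $t$, such that
\[
\Prob\big(|F_i(\vec X(t),z^*(t))-M_i(t+1)|>Ke^{-\gamma t}\big)\le\epsilon .
\]
Combining these bounds with (\ref{eq:known}), some guess is within $Ke^{-\gamma t}$ of $M_i(t+1)$ with probability at least $1-3\epsilon-o(1)$.

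Given a small $\delta$, take the least multiple $t$ of $k$ with $Ke^{-\gamma t}\le\delta$. Then $e^{ht}\le e^{d\gamma t}\le(Ke^{\gamma k}/\delta)^d$, and $t\to\infty$ as $\delta\to0$. The list therefore has at most $1+e^{(h-\kappa_0)t}=o(\delta^{-d})$ entries. Stationarity transfers the list from time $t+1$ to any given time. Since $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Write $Y=M_i(t)$, $S=X_j(t-1)$, $R=R_j$, $Z=\vec Z(t-1)$ and $M=M_j(t-1)$.

Suppose that $\alpha_{i,j}(t)=0$. Then $Y$ is almost surely a function of $(R,Z)$. Also $S=M+\omega_j(t-1)$, and $\omega_j(t-1)$ is independent of $(R,Z,M)$. Data processing and the chain rule give
\[
I(Y;S\mid R)\le I(Z,M;S\mid R)=I(M;S\mid R)\le I(M,R;S)=I(M;S).
\]
This is (\ref{eq:cap}). Under the conditions in the last sentence of the theorem,
\[
I(M;S)\le\tfrac12\log(2\pi e\operatorname{Var}S)+\log\sup\phi_j<\infty .
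\]

Conversely, suppose that $I(Y;S\mid R)<\infty$. Then $P_{R,S,Y}\ll Q:=P_RP_{S|R}P_{Y|R}$. By the Lebesgue decomposition, there is a Borel set $N$, null for $P_R\otimes\Leb$, outside which $P_{R,Y}\ll P_R\otimes\Leb$. On the set $\{(r,s,y):(r,y)\notin N\}$ we then have
\[
P_{R,S,Y}\ll Q\ll P_{R,S}\otimes\Leb .
\]
But $P_{R,S,Y}\perp P_{R,S}\otimes\Leb$, by Lemma~\ref{lem:thin} with $d=1$. Hence $(R,Y)\in N$ almost surely.

Condition on $(R,Z)=(r,z)$. For almost every such pair, $Y$ is a locally Lipschitz function of $S$ and lies almost surely in the Lebesgue-null section $N_r$. By the area formula, the derivative of a locally Lipschitz function on $\R$ vanishes almost everywhere on the preimage of a null set. Since $S$ has a conditional density, $D_{i,j}(t)=0$ almost surely. Lemma~\ref{lem:basic} gives $\alpha_{i,j}(t)=0$.
\end{proof}

\begin{remark}
Suppose there is no latent noise and $\vec Z(0)$ is fixed. Then $M_j(t-1)$ is a function of $R_j$, and the middle term of (\ref{eq:cap}) is zero. So $\alpha_{i,j}(t)=0$ exactly when $M_i(t)$ and $X_j(t-1)$ are independent given $R_j$. Since convolution with $\phi_i$ is injective, this is equivalent to (\ref{eq:old}). Under the regularity conditions (A1) and (A2), the criterion of \cite{SEK} is thus a special case of Theorem~\ref{th:crit}.
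\end{remark}

\subsection{Direct Effects and Unknown Noise Laws}\label{sec:id}
We now identify the size of each influence, and we weaken the requirement that $\phi_i$ be known.

\begin{definition}
Two densities $\phi,\phi'$ are \emph{comparable} if, possibly after exchanging them, $\phi=c\phi'+\chi*\phi'$ for some $c\in\R$ and $\chi\in L^1(\R)$.
\end{definition}

Every density is comparable with itself. Any two centered densities from the union of the Gaussian, logistic and Laplace families are also comparable. Their Fourier transforms are $e^{-\sigma^2u^2/2}$, $\pi\sigma u/\sinh(\pi\sigma u)$ and $(1+\sigma^2u^2)^{-1}$. Divide the faster decaying transform by the other, and subtract the limit $c$ of the quotient at infinity. The result and its derivative are in $L^2(\R)$, so it is the transform of an $L^1$ function.

\begin{theorem}\label{th:id}
Let two systems, the second marked by primes, generate the same law of the observed process. Fix $i$, and assume one of the following.
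\begin{enumerate}
\item[(a)] Both are stationary, $h+\lambda\le0$, $h'+\lambda'\le0$, and $\phi_i,\phi_i'$ are comparable.
\item[(b)] Both are stationary, $2h+\lambda\le0$ and $2h'+\lambda'\le0$.
\item[(c)] Both are started systems.
\end{enumerate}
Then $\big(\uX^{t-1},D_{i,1}(t),\dots,D_{i,n}(t)\big)$ has the same law in the two systems. In particular, $X_i$ has the same observed parents in both. In case (a), the law of $(\uX^{t-1},M_i(t))$, and hence each $\mathcal I_{i,j}(t)$, is also the same.
\end{theorem}

If $\vec X$ is ergodic, one infinite trajectory almost surely determines its law. In cases (a) and (b), the graph is then determined by a single trajectory.

We need to know that a singular measure in the plane cannot be spread along curves in two different directions. This fact and its method of proof come from \cite{Alberti,ACP}. We prove the version that we use.

\begin{lemma}\label{lem:tan}
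Let $Y=f(R,S,Z)$, where $S$ is real with a conditional density given $(R,Z)$, and $f$ is real, Borel and locally Lipschitz in its second argument. Put $D=\partial_sf(R,S,Z)$. Let $Y'=f'(R',S',Z')$ and $D'$ satisfy the same hypotheses. Suppose that $(R,S,Y)$ and $(R',S',Y')$ have the same law, and that $Y$ is singular given $(R,S)$. Then there is a Borel function $\Delta$ such that $D=\Delta(R,S,Y)$ and $D'=\Delta(R',S',Y')$ almost surely.
\end{lemma}
\begin{proof}
Couple the two models so that $(R,S,Y)=(R',S',Y')$ and $Z,Z'$ are conditionally independent given this triple. It suffices to prove that $D=D'$ almost surely, because two variables that are equal and conditionally independent are conditionally constant. By symmetry, it suffices to show that $\Prob(D'<a<D)=0$ for every rational $a$. Subtracting $as$ from $f$ and $f'$ preserves the hypotheses, so we take $a=0$.

Condition on $R$ and suppress it from the notation. By Fubini's theorem, $(S,Y)$ lies almost surely in a Lebesgue-null Borel subset of the plane. Let $p(s\mid z)$ be the conditional density of $S$. For an integer $k\ge1$, let $B_k$ be the set of pairs $(s,z)$ such that $p(s\mid z)\le k$ and
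\[
\frac{f(s_1,z)-f(s,z)}{s_1-s}\ge\frac1k\qquad\text{whenever }0<|s_1-s|<\frac1k .
\]
This set is Borel, since it suffices to test rational $s_1$. Define $B_k'$ in the same way from $p'$ and $-f'$.

Suppose that $\Prob(D'<0<D)>0$. By inner regularity, there are an integer $k$ and a compact null set $K\subset\R^2$ of diameter less than $1/k$ such that the event
\[
E:=\{(S,Z)\in B_k,\ (S,Z')\in B_k',\ (S,Y)\in K\}
\]
has positive probability.

Partition the plane into half-open grid squares of side $\delta$. Since $K$ is compact and null, the number $N$ of squares that meet it is $o(\delta^{-2})$. Order these squares coordinatewise. Repeatedly remove a chain of at least $\sqrt N$ squares, for as long as one exists. At most $\sqrt N$ chains are removed. Group the remaining squares by the length of the longest remaining chain that ends at them. This splits them into at most $\sqrt N$ antichains.

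Fix an antichain and a value $z$. Consider those $s$ for which $(s,z)\in B_k$ and the point $(s,f(s,z))$ lies in $K$ and in a square of the antichain. On this set $f(\cdot,z)$ is increasing. The squares of any two such points are therefore comparable, and hence equal. So the set has diameter at most $\delta$, and the antichain contributes at most $k\delta$ to $\Prob(E)$.

Next fix a chain and a value $z'$, and consider the corresponding set defined by $B_k'$ and $f'$. If it contained $s$ and $s_1\ge s+k\delta$, then $f'(s_1,z')\le f'(s,z')-\delta$, and the two squares would be incomparable. So this set has diameter at most $k\delta$, and the chain contributes at most $k^2\delta$ to $\Prob(E)$.

Altogether $\Prob(E)\le(k+k^2)\delta\sqrt N$, which tends to $0$ with $\delta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
Let $V$ and $V'$ be the observed pasts up to time $t-1$ in the two systems. Let $\mu_x$ be the conditional law of $M_i(t)$ given $V=x$, and define $\mu_x'$ likewise. Equality of the observed laws gives
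\begin{equation}\label{eq:conv}
\mu_x*\phi_i=\mu_x'*\phi_i'\qquad\text{for $P_V$-almost every }x .
\end{equation}

\emph{Case (a).} By Lemma~\ref{lem:thin}, $\mu_x$ and $\mu_x'$ are singular for almost every $x$. By symmetry, assume $\phi_i=c\phi_i'+\chi*\phi_i'$. Cancelling $\phi_i'$ in (\ref{eq:conv}) gives
\[
\mu_x'-c\mu_x=\chi*\mu_x .
\]
The left side is singular and the right side is absolutely continuous, so both vanish. Comparing total masses gives $c=1$, and hence $\mu_x=\mu_x'$. Thus $(V,M_i(t))$ and $(V',M_i'(t))$ have the same law. For each $j$, Lemmas~\ref{lem:basic} and \ref{lem:tan} give a single function $\Delta_j$ with
\[
D_{i,j}(t)=\Delta_j(V,M_i(t)),\qquad D_{i,j}'(t)=\Delta_j(V',M_i'(t)).
\]
The asserted equality of laws follows.

\emph{Cases (b) and (c).} Apply (\ref{eq:conv}) at two pasts $x$ and $y$, convolve the two identities crosswise, and cancel $\phi_i$ and $\phi_i'$. This gives
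\begin{equation}\label{eq:swap}
\mu_x*\mu_y'=\mu_x'*\mu_y\qquad\text{for $P_V\otimes P_V$-almost every }(x,y).
\end{equation}
Run the two systems independently and put $T:=M_i(t)+M_i'(t)$. Identity (\ref{eq:swap}) says that $(V,V',T)$ and $(V',V,T)$ have the same law.

By Lemma~\ref{lem:thin}, each drift is $\frac12$-thin given its own observed past. Take the two lists of guesses at accuracy $\delta/2$ and form all pairwise sums. This yields at most $2\epsilon^2/\delta$ guesses, one of which is within $\delta$ of $T$ with probability at least $1-2\epsilon$. So $T$ is $1$-thin, and hence singular, given $(V,V')$.

Apply Lemma~\ref{lem:tan} with
\[
R=(R_j,V'),\qquad S=X_j(t-1),\qquad Z=(\vec Z(t-1),M_i'(t)),\qquad Y=T,
\]
and with the roles of the two systems exchanged for the primed variables. The density hypothesis follows from Lemma~\ref{lem:basic} and the independence of the two runs. We obtain
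\[
D_{i,j}(t)=\Delta_j(V,V',T),\qquad D_{i,j}'(t)=\Delta_j(V',V,T),
\]
and the equality of laws follows again.

In all three cases, Lemma~\ref{lem:basic} shows that the parents agree.
\end{proof}

\subsection{Sharpness of the Threshold}
Above the threshold, the latent part can use feedback to keep one of its coordinates exactly uniform given the observed past. This coordinate can then mask every direct influence.

\begin{theorem}\label{th:conv}
Let $n\ge1$, and let $h\ge0$ and $\lambda$ be real numbers with $h+\lambda>0$. There is a stationary ergodic law of $\vec X$ with the following property. Every directed graph on $\{1,\dots,n\}$ is the causal graph of a stationary system that generates this law and has latent entropy rate exactly $h$ and latent Lyapunov exponent exactly $\lambda$.

These systems have $m=4$ and independent standard Gaussian noises $\omega_i(t)$. The latent noise is i.i.d., finitely valued and independent of $\omega$, and it is constant if $h=0$. The maps $F_i$ and $G$ are real analytic on each connected component of their domains.
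\end{theorem}
\begin{proof}
\emph{Construction.} Choose positive probabilities $p_1,\dots,p_N$ with entropy $h$, and let $\eta$ be i.i.d.\ with this law. Put $T_e(u):=p_1+\dots+p_{e-1}+p_eu$. If $U$ is uniform on $[0,1]$ and independent of $\eta(t)$, then $T_{\eta(t)}(U)$ is uniform.

Let $\phi$ be the standard Gaussian density. For $\beta\ge0$, define
\begin{gather*}
\psi(y):=\int_0^1\phi(y-\beta\cos2\pi u)\,du,\qquad
w(u\mid y,c):=\frac{\phi(y-\beta\cos(2\pi u+c))}{\psi(y)},\\
W(u\mid y,c):=\int_0^uw(v\mid y,c)\,dv,\qquad
J(\beta):=\int\phi\log\phi-\int\psi\log\psi .
\end{gather*}
Let $U$ be uniform and let $\omega$ be an independent standard Gaussian. For every $c$, the variable $Y=\beta\cos(2\pi U+c)+\omega$ has density $\psi$, and $W(\cdot\mid Y,c)$ is the conditional distribution function of $U$ given $Y$. Hence $W(U\mid Y,c)$ is uniform and independent of $Y$. This is the posterior matching step of \cite{SF}.

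The function $J$ is continuous by dominated convergence, and $J(0)=0$. The differential entropy of $\psi$ is at least that of $\beta\cos2\pi U$, which is $\log\beta$ plus a finite constant. So $J(\beta)\to\infty$ as $\beta\to\infty$, and we can fix $\beta>0$ with
\begin{equation}\label{eq:J}
J(\beta)=2(h+\lambda).
\end{equation}

Given a graph, let $\theta_i\in\{0,1\}^n$ be the indicator vector of the parents of node $i$. The latent state is
\[
z=(k,e,u,c)\in\mathcal Z:=\{1,\dots,2n\}\times\{1,\dots,N\}\times[0,1]\times\R,
\]
where $k$ is a clock counted modulo $2n$. For $1\le i\le n$, set
\begin{align*}
F_i(x,z)&:=\begin{cases}\beta\cos(2\pi u+\theta_i\cdot x),&k=2i-1,\\0,&\text{otherwise},\end{cases}\\
G(x,z,e_1)&:=\begin{cases}(2i,\ e_1,\ u,\ \theta_i\cdot x),&k=2i-1,\\ \big(2i+1,\ 1,\ T_{e_1}T_eW(u\mid x_i,c),\ 0\big),&k=2i.\end{cases}
\end{align*}

\emph{The observed law.} Write $U(t)$ for the third coordinate of $\vec Z(t)$. Start from $\vec Z(0)=(1,1,U(0),0)$, with $U(0)$ uniform and $\vec X(0)$ standard Gaussian, independent of each other and of the noises. We show by induction that $U(t)$ is uniform and independent of $\uX^t$ at every even time $t$.

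Suppose this holds at $t$, and let the clock show $2i-1$. Put $c=\theta_i\cdot\vec X(t)$. Then
\[
X_i(t+1)=\beta\cos(2\pi U(t)+c)+\omega_i(t+1),
\]
and the other coordinates of $\vec X(t+1)$ are pure noise. So $\vec X(t+1)$ is independent of $\uX^t$, with density $\psi(x_i)\prod_{l\ne i}\phi(x_l)$. Moreover, $W(U(t)\mid X_i(t+1),c)$ is uniform and independent of $\uX^{t+1}$. At the next step, $\vec X(t+2)=\vec\omega(t+2)$ and
\begin{equation}\label{eq:U}
U(t+2)=T_{\eta(t+2)}T_{\eta(t+1)}W(U(t)\mid X_i(t+1),c).
\end{equation}
The variables $\eta(t+1)$, $\eta(t+2)$, $\vec\omega(t+2)$ and $(U(t),\uX^{t+1})$ are mutually independent. This completes the induction.

The vectors $\vec X(t)$ are therefore independent, and their laws have period $2n$ and do not involve the $\theta_i$. The Markov chain $(\vec X(t),\vec Z(t))$ returns to its initial law at time $2n$. Shift time by an independent uniform element of $\{0,\dots,2n-1\}$, and extend the resulting stationary process to negative times. We obtain a stationary solution of (\ref{eq:model}) that satisfies (A1) and (A2). Its observed process is a uniformly shifted sequence of i.i.d.\ blocks. This process is ergodic, and its law is the same for all graphs. Every clock value has positive probability, so $\alpha_{i,j}>0$ exactly when the $j$th entry of $\theta_i$ is $1$.

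\emph{Condition (A3).} We have $0<w(u\mid y,c)\le e^{2\beta|y|+\beta^2/2}$, and
\[
\partial_uW=w,\qquad\partial_cW=\big(w(u\mid y,c)-w(0\mid y,c)\big)/(2\pi).
\]
Distinct components of $\mathcal Z$ are at distance at least $1$, and the range of $G(x,\cdot,e_1)$ has diameter $O(1+|x|)$. Hence $\log^+\Lip(G_1)=O(1+|\vec X(0)|)$, which is integrable.

\emph{The exponent.} Suppose the clock is odd at time $0$. A small perturbation of $\vec Z(0)$ then acts only through its coordinate $u$. By (\ref{eq:U}), $L_{0,2l}$ is the product over $t=0,2,\dots,2l-2$ of the factors
\[
p_{\eta(t+1)}\,p_{\eta(t+2)}\,\frac{\phi(\omega_i(t+1))}{\psi(X_i(t+1))},
\]
where $2i-1$ is the clock value at time $t$. Along these times, the variables $\omega_i(t+1)$ are i.i.d.\ with density $\phi$, and the variables $X_i(t+1)$ are i.i.d.\ with density $\psi$. The strong law of large numbers and (\ref{eq:J}) give
\[
\frac1{2l}\log L_{0,2l}\longrightarrow-h+\tfrac12J(\beta)=\lambda\quad\text{almost surely}.
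\]
If the clock is even at time $0$, the first step contributes one more factor, which is finite and positive. The limit is the same.
\end{proof}

\begin{remark}
Take $h=0$ and fix $\vec Z(0)=(1,1,u,0)$. The systems above are then of the noiseless form studied in \cite{SEK}. Averaging their observed laws over $u\in[0,1]$ gives a law that does not depend on the graph. So no rule based on one trajectory, even an infinite one, can be almost surely correct for two different graphs and for Lebesgue-almost every $u$. Noiseless latent dynamics are thus not enough for learning from one trajectory, however small the exponent $\lambda>0$ is. This agrees with \cite{SEK} and with Theorem~\ref{th:id}(c), which use the law for a given initial state.
\end{remark}

\begin{remark}
Latent noise with a density cannot be allowed in this generality. Let $\vec Z(t)$ be i.i.d.\ uniform on $[0,1]^n$ and let $F_i(x,z)=\cos(2\pi z_i+\theta_i\cdot x)$. The latent state has no memory, and the observed process has the same i.i.d.\ law for every graph.
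\end{remark}

\subsection{The Linear Model}
Let $\eta$ take values in a countable subset of $\R^m$, and let
\[
\begin{bmatrix}\vec X(t)\\ \vec Z(t)\end{bmatrix}=
\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}\vec X(t-1)\\ \vec Z(t-1)\end{bmatrix}+
\begin{bmatrix}\vec\omega(t)\\ \eta(t)\end{bmatrix}.
\]
Here $L_{0,t}=\|A_{22}^t\|$, so $\lambda=\log\rho(A_{22})$, where $\rho$ is the spectral radius. Also $D_{i,j}(t)=A_{11}(i,j)$. Theorem~\ref{th:id} gives the following.

\begin{corollary}
Two stationary linear systems with the same observed law have the same matrix $A_{11}$ if each satisfies $\rho(A_{22})\le e^{-2h}$. If $\phi_i$ and $\phi_i'$ are comparable for every $i$, it suffices that each satisfies $\rho(A_{22})\le e^{-h}$.
\end{corollary}

The acyclic latent sub-networks of \cite{SEK,SEKZ} have $\rho(A_{22})=0$. For them, the corollary allows every ergodic discrete latent noise of finite entropy, whatever its amplitude and its dependence across time or coordinates. The results of \cite{Geiger,SEKZ} allow continuous latent noise and are not implied by the corollary. We do not claim that the threshold is sharp within the linear class.

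\section{Examples}\label{sec:ex}

\begin{example}
System (\ref{eq:coin}) has the latent state $(\eta(t),\eta(t-1))$, with $h=\log2$ and $\lambda=-\infty$. For $a=0$, criterion (\ref{eq:old}) reports a false edge, whereas $\mathcal I_{2,1}\le\log2$. For every $a\ne0$ we have $\mathcal I_{2,1}=\infty$.
\end{example}

\begin{example}
With the same noises, consider the stationary system
\begin{gather*}
X_1(t)=\omega_1(t),\qquad Z(t)=\tfrac12\big(Z(t-1)+\eta(t)\big),\\
X_2(t)=\cos\big(\pi Z(t-1)+\theta X_1(t-1)\big)+\omega_2(t).
\end{gather*}
The latent state is uniform on $[-1,1]$. For every $\theta$, each variable $X_2(t)$ is therefore independent of the whole process $X_1$. Since $h=\log2=-\lambda$, the system lies exactly on the threshold. Theorem~\ref{th:crit} shows that $\mathcal I_{2,1}$ is $0$ for $\theta=0$ and infinite otherwise. Theorem~\ref{th:id}(a) identifies $\E D_{2,1}^2=\theta^2/2$ without using the form of the equations.
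\end{example}

\begin{example}
Let $\vec Z$ be an ergodic regime process with finitely many values, whose transitions may depend on the observed past. Taking $\eta(t)=\vec Z(t)$ gives $\lambda=-\infty$. Theorem~\ref{th:id}(b) then identifies the union of the graphs of the regimes. The regime process need not be Markov, the mechanisms need only be locally Lipschitz, and the noise laws are unknown. Unlike \cite{BWL,BMMWL,HBM}, we do not recover the individual regimes.
\end{example}

\section{Conclusion}\label{sec:con}
We determined how much discrete latent noise and latent instability a nonlinear system can have while its observed 1-step causal graph stays identifiable. Suppose the observed noise has a known law, or a law from a class of mutually comparable densities such as the Gaussians. Then the graph and the distributions of the direct effects are identifiable whenever $h+\lambda\le0$. At every pair $(h,\lambda)$ above this line, identification fails completely, already for standard Gaussian noise.

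For entirely unknown noise laws, we proved identifiability when $2h+\lambda\le0$. This is sharp for $h=0$, and it leaves the range $-2h<\lambda\le-h$ open. Finite-sample guarantees are also open.

\end{document}
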